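# Predictive Conditional Independence via Shared Optimal Predictions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Burkart and Király characterize the conditional dependence of $X$ and $Y$ given $Z$ by the possibility of predicting $Y$ better from $(X,Z)$ than from $Z$. Their theorem covers log-loss and Brier loss in classification, and convex losses in regression. A closing clause extends it to sets of losses that are faithful in the unconditional setting, such as the quantile losses.

We prove all cases by one short argument. If $X$ does not help, then the laws of $Y$ given $Z$ and given $(X,Z)$ share an optimal prediction, and two laws that do so for enough losses are equal. The argument uses neither convexity, nor uniqueness of optimal predictions, nor a prior treatment of the unconditional case.

The closing clause needs a qualification. We prove it for all faithful sets in classification, and in regression for the quantile losses and for every set with a countable faithful subset. For arbitrary faithful sets in regression it is false, and we give a counterexample.

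## 1. Introduction

### 1.1. Setting: dependence as predictability

A predictive test of conditional independence compares two predictors of $Y$, one with access to $(X,Z)$ and one with access to $Z$ only. Theorem 4 of Burkart and Király [3] justifies this comparison by answering two questions:

- **Soundness.** Does a strict gain over the best predictor based on $Z$ prove conditional dependence? It does.
- **Completeness.** Does conditional dependence always produce a strict gain? It does, if enough losses are tried.

The work lies in completeness. One must find a single loss that shows a gain, although the form of the dependence may change with the value of $Z$.

### 1.2. Shared optimal predictions

Our proof asks one question about a loss: can the same prediction be optimal for two given laws? If not, we say that the loss *separates* them.

When $X$ brings no gain, the baseline prediction is optimal both for the law of $Y$ given $Z$ and for the law of $Y$ given $(X,Z)$. So the loss fails to separate these laws. It remains to find countably many losses that separate all pairs of distinct laws. For the named losses this is a direct check. For an abstract faithful set it follows by tossing a coin between the two laws.

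### 1.3. Principal contributions

This paper gives

- one proof for all cases of the theorem, consisting of two short lemmas and one identity,
- a treatment of quantile losses that allows atoms and non-unique quantiles, and of regression on an arbitrary Borel subset of $\mathbb R^q$, and
- a proof of the clause on faithful sets under a countability condition, with a counterexample showing that the condition cannot simply be dropped.

### 1.4. Paper overview

Section 2 recalls conditional independence and reviews earlier work. The complete proof is in Sections 3.1–3.3, and the counterexample is in Section 3.4. Section 4 compares the proof with earlier ones. The appendices contain two supplements on which the main proof does not rely.

## 2. Conditional independence and prediction

### 2.1. About conditional independence

Let $X,Y,Z$ take values in $\mathcal X,\mathcal Y,\mathcal Z$. Here $\mathcal X$ and $\mathcal Z$ are arbitrary measurable spaces, and $\mathcal Y$ is a finite set (classification) or a Borel subset of $\mathbb R^q$ (regression). Throughout,

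$$P:=\operatorname{law}(Y\mid X,Z),\qquad Q:=\operatorname{law}(Y\mid Z)$$

are random laws on $\mathcal Y$, while $R$ and $S$ denote fixed laws. We use two textbook facts [11, Theorems 6.3 and 6.4, Proposition 6.6].

**(F1)** For any random variable $V$, a regular conditional law $K$ of $Y$ given $V$ exists, and $\mathbb E\,h(V,Y)=\mathbb E\int h(V,y)\,K(dy)$ for all measurable $h\ge0$.

**(F2)** $X$ and $Y$ are conditionally independent given $Z$ if and only if $P(B)=Q(B)$ almost surely for each Borel set $B$. Countably many sets determine a law on $\mathcal Y$, so this is equivalent to $P=Q$ almost surely.

### 2.2. Earlier work

**All losses at once.** Characterizing sufficiency through risks goes back to Bahadur [1] and, for prediction, to Takeuchi and Akahira [16] and Torgersen [17]. Van Rooyen and Williamson [13] and Györfi, Linder and Walk [9] show that conditional independence is equivalent to the absence of a gain for all losses. For a convex label set, a short folklore proof of completeness applies Pythagoras' theorem to the squared error in predicting an indicator of $Y$.

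**Losses with unique optima.** Holzmann and Eulert [10] show that, for strictly consistent scores, more information strictly helps unless the forecasts coincide. Gressmann et al. [8] treat unconditional independence for strictly proper losses, and Charpentier and Fernandes Machado [4] treat nested information for finite label sets.

**Quantile losses.** Belloni, Chen and Chernozhukov [2] describe conditional independence through conditional quantiles. Nguyen, Duong and Nguyen [12, Lemma 1] relate it to gains in quantile loss when the conditional quantiles are unique.

**Value of information.** The closest precursor of our argument is the principle that information is worthless exactly when the previously optimal actions remain optimal; see De Lara and Gossner [5]. Sevetlidis [15] likewise describes sufficiency for a fixed loss through common optimal actions. This principle is not new, and we reprove it in the single line (3) below.

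### 2.3. Issues in existing proofs

Apart from [3], these results concern particular losses or all losses together, and do not address an abstract faithful set. The proof in [3] first develops elicited statistics, best uninformed predictors and the unconditional theorems. It then repeats that development given $Z=z$. This yields a loss depending on $z$, whereas the theorem asks for one loss. Section 3.4 shows that the difference matters.

## 3. The predictive characterization

### 3.1. Mathematical setting

Predictions lie in a set $\mathcal A$. This is the probability simplex on $\mathcal Y$ in classification, and $\mathcal Y$ itself in regression.

**Definition 3.1.** A *loss* is a measurable map $L:\mathcal A\times\mathcal Y\to[0,\infty]$. It is *convex* if each $L(\cdot,y)$ is the restriction of a convex function. We write $L(a,R):=\int L(a,y)\,R(dy)$, and call $a$ *optimal for $R$* if it minimizes $L(\cdot,R)$ over $\mathcal A$.

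A *prediction functional* is a measurable map $f:\mathcal X\times\mathcal Z\to\mathcal A$. Its risk is $\varepsilon_L(f):=\mathbb E\,L(f(X,Z),Y)$. A functional $g$ is *conditionally uninformed* if it depends on $z$ only. By (F1),

$$\varepsilon_L(f)=\mathbb E\,L(f(X,Z),P),\qquad \varepsilon_L(g)=\mathbb E\,L(g(Z),P)=\mathbb E\,L(g(Z),Q).\tag{1}$$

**Definition 3.2.** A loss is *admissible* for $(X,Y,Z)$ if there are functionals $\varpi_{Y|X,Z}$ and $\varpi_{Y|Z}$ of finite risk, the latter conditionally uninformed, whose predictions are almost surely optimal for $P$ and for $Q$ respectively.

**Remark 3.3.** The statement in [3] refers to these two best predictors and their risks, and so presupposes admissibility. We verify it for every loss we construct. Appendix A shows that soundness holds without it. Non-negativity of losses serves only to ensure that expectations exist.

We use the standard definitions of conditional independence, convexity and quantile loss. These are the ones used in the proofs of [3], although its displayed definitions condition on events $\{Z\in C\}$, reverse Jensen's inequality and flip the sign of the quantile loss.

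### 3.2. Separation by losses

**Definition 3.4.** A loss *separates* $R$ and $S$ if no prediction is optimal for both. A set of losses is *separating* if any two distinct laws are separated by one of its members.

Following [3], a set $\mathcal L$ is *faithful* if, for every dependent pair $(X',Y')$ with $Y'$ valued in $\mathcal Y$, there are $L\in\mathcal L$ and a measurable $f$ with $\mathbb E\,L(f(X'),Y')<\inf_a\mathbb E\,L(a,Y')$.

**Lemma 3.5.** *Every faithful set is separating.*

*Proof.* Let $R\ne S$. Toss a fair coin $X'$, and draw $Y'$ from $R$ on heads and from $S$ on tails. This pair is dependent, so some loss $L$ in the set and some predictions $b,c$ satisfy

$$\tfrac12L(b,R)+\tfrac12L(c,S)<\inf_a\big[\tfrac12L(a,R)+\tfrac12L(a,S)\big].\tag{2}$$

A prediction optimal for both laws would make the right side at most the left side. ∎

We now turn to concrete losses. In classification, the log-loss is $-\log a(y)$, and the Brier loss is $\sum_{y'}(a(y')-\mathbf 1[y'=y])^2$. In regression, fix distinct $u,v\in\mathcal Y$; if $\mathcal Y$ is a single point, there is nothing to separate. For $0<\alpha<1$ and $t\in\mathbb R^q$, with $\le$ read coordinatewise, put

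$$L_{t,\alpha}(a,y):=(1-\alpha)\,\|a-v\|\,\mathbf 1[y\le t]+\alpha\,\|a-u\|\,\mathbf 1[y\not\le t].$$

This combines the two target points used in [3, Theorem 3] with the cost weights of Schervish [14]. For $\mathcal Y=\mathbb R$, the quantile loss is

$$L_\alpha(a,y):=\alpha\,(y-a)_++(1-\alpha)\,(a-y)_+ .$$

All these losses are convex. The computations in the next proof are standard; see for instance [7].

**Lemma 3.6.**

- (a) *The log-loss and the Brier loss are admissible, and each separates any two distinct laws.*
- (b) *The losses $L_{t,\alpha}$ are admissible, and those with rational $t,\alpha$ form a separating set.*
- (c) *The losses $L_\alpha$ are admissible if $\mathbb E|Y|<\infty$. Any two distinct laws with finite mean are separated by some $L_\alpha$ with rational $\alpha$.*

*Proof.* (a) For the Brier loss, $L(a,R)-L(R,R)=\|a-R\|^2$. For the log-loss, this difference is $\sum_yR(y)\log(R(y)/a(y))$, which is positive for $a\neq R$ by Gibbs' inequality. In both cases $R$ is the only optimal prediction for $R$, and $L(R,R)$ is bounded.

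For (b) and (c), let $R\ne S$ have distribution functions $F_R,F_S$. By right-continuity these differ at a rational point $t$. After possibly exchanging $R$ and $S$, there is a rational $\alpha$ with

$$F_R(t)<\alpha<F_S(t).$$

(b) For any law with distribution function $F$, the expected loss of $a$ is

$$(1-\alpha)F(t)\,\|a-v\|+\alpha(1-F(t))\,\|a-u\|.$$

By the triangle inequality, this is minimized at whichever of $u,v$ has the larger weight, and only there if the weights differ. The first weight minus the second is $F(t)-\alpha$. Hence only $u$ is optimal for $R$, and only $v$ for $S$. Choosing $u$ or $v$ by the sign of $F(t)-\alpha$ gives measurable best predictors of risk at most $\|u-v\|$.

(c) The slope of $L_\alpha(\cdot,y)$ at $s\ne y$ is $\mathbf 1[y\le s]-\alpha$. So, for a law with finite mean and distribution function $F$, moving the prediction from $a$ to $b$ changes the expected loss by

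$$\int_a^b(F(s)-\alpha)\,ds.$$

Under $R$, every $a\le t$ is beaten by a point slightly to the right of $t$. Under $S$, every $a>t$ is beaten by $t$. Hence no prediction is optimal for both. The same formula shows that $\inf\{s:F(s)\ge\alpha\}$ is optimal. This gives measurable best predictors, whose risk is at most that of the constant $0$ and hence at most $\mathbb E|Y|$. ∎

### 3.3. Conditional dependence equals predictability

**Theorem 1.** *Let $\mathcal L$ be one of the following:*

- (a) *in classification, the set consisting of the log-loss alone or of the Brier loss alone;*
- (b) *in regression, the set of all admissible convex losses;*
- (c) *for $\mathcal Y=\mathbb R$ and $\mathbb E|Y|<\infty$, the set of quantile losses;*
- (d) *any set of admissible losses with a countable faithful subset.*

*Then the following are equivalent:*

- (i) *$X$ and $Y$ are conditionally dependent given $Z$.*
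- (ii) *Some $L\in\mathcal L$ satisfies $\varepsilon_L(\varpi_{Y|X,Z})<\varepsilon_L(\varpi_{Y|Z})$.*
- (iii) *Some $L\in\mathcal L$ and some functional $f$ satisfy $\varepsilon_L(f)<\varepsilon_L(\varpi_{Y|Z})$.*
- (iv) *Some $L\in\mathcal L$ and some functional $f$ satisfy $\varepsilon_L(f)<\varepsilon_L(g)$ for every conditionally uninformed $g$.*

*Proof.* By (1), $\varpi_{Y|X,Z}$ has the least risk among all functionals, and $\varpi_{Y|Z}$ among the conditionally uninformed ones. So (ii), (iii) and (iv) are equivalent.

Write $a_L:=\varpi_{Y|Z}(Z)$, which is almost surely optimal for $Q$. By (1),

$$\varepsilon_L(\varpi_{Y|Z})-\varepsilon_L(\varpi_{Y|X,Z})=\mathbb E\Big[L(a_L,P)-\min_aL(a,P)\Big].\tag{3}$$

The integrand is non-negative. Thus (ii) fails exactly when, for each $L\in\mathcal L$, the prediction $a_L$ is almost surely optimal for $P$ as well.

If $P=Q$ almost surely, this condition holds. Conversely, suppose it holds, and let $\mathcal L_0\subseteq\mathcal L$ be the countable set supplied by Lemma 3.5 or 3.6. Outside a single null set, no member of $\mathcal L_0$ separates $P$ from $Q$. Hence $P=Q$ almost surely; in case (c) we use that $P$ and $Q$ almost surely have finite mean. By (F2), (i) and (ii) are equivalent. ∎

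Taking $Z$ constant gives the unconditional statement.

**Remark 3.7.** Cases (a) and (b) need no moment assumption. Case (c) cannot do without one: if $Y$ is a coin $X$ plus independent Cauchy noise and $Z$ is constant, all quantile risks are infinite. For such $Y$, one can apply (c) to $\arctan Y$, which leaves (i) unchanged.

### 3.4. Short note: why an uncountable faithful set is not always enough

Theorem 4 of [3] ends by allowing a faithful set of losses, with no countability condition. Appendix B proves this for every faithful set of admissible losses in three situations: classification, discrete $Z$, and continuous losses on a compact $\mathcal Y$. In general it fails.

**Proposition 3.8.** *On $\mathcal Y=[-1,1]$ there are a faithful set $\mathcal L$ of bounded, strictly convex losses, admissible for every triple, and a triple $(X,Y,Z)$ for which (i) holds while (ii)–(iv) fail.*

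*Proof.* Let $B$ range over the singletons and the symmetric Borel sets ($B=-B$), and let $C$ range over all Borel sets. Let $\mathcal L$ consist of the losses

$$L_{B,C}(a,y):=(1+\mathbf 1_C(y))\,(a-\mathbf 1_B(y))^2 .$$

The unique optimal prediction for $R$ is

$$m_{B,C}(R)=\frac{R(B)+R(B\cap C)}{1+R(C)}.$$

This is measurable in $R$, so the losses are admissible.

*The set is separating.* Suppose $m_{B,C}(R)=m_{B,C}(S)$ for all $B,C$. Taking $C=\emptyset$ shows that $R$ and $S$ agree on singletons and on symmetric sets.

If some symmetric $B$ has $0<R(B)<1$, then for each Borel $C\subseteq B^c$,

$$\frac{R(B)}{1+R(C)}=\frac{R(B)}{1+S(C)},$$

so $R(C)=S(C)$. Exchanging $B$ and $B^c$ gives agreement on subsets of $B$, and hence $R=S$. If there is no such $B$, then $|y|$ is $R$-almost surely constant. So $R$ is carried by at most two points, and agreement on singletons gives $R=S$.

*The set is faithful.* If $X',Y'$ are dependent, there is an event $\{X'\in A\}$ of probability in $(0,1)$ such that the laws $R,S$ of $Y'$ given this event and given its complement differ. Choose a loss in $\mathcal L$ separating them. Predict $m_{B,C}(R)$ on $A$ and $m_{B,C}(S)$ off $A$. This strictly beats the best constant, which is suboptimal for at least one of $R,S$.

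*The set misses a conditional dependence.* Let $Z$ be uniform on $(0,1)$, let $X$ be an independent fair sign, and put $Y:=XZ$. Given $Z$, the sign of $Y$ is the non-degenerate variable $X$, so (i) holds. However, $\mathbf 1_B(Y)=\mathbf 1_B(Z)$ almost surely for every permitted $B$. This is clear for symmetric $B$, and for a singleton both sides vanish almost surely. So $g(z)=\mathbf 1_B(z)$ has zero $L_{B,C}$-risk and cannot be beaten. ∎

For each $z$, a loss with $B=\{z\}$ does detect the dependence given $Z=z$. But it does so only on a null set of values of $Z$.

## 4. Discussion

The proof of Theorem 1 simplifies the earlier arguments in three ways:

- **One argument for all cases.** Classification, regression, quantile losses and abstract faithful sets differ only in the check that losses separate laws.
- **No unconditional theory.** Faithfulness is used only for a single coin toss. No result has to be rederived given $Z=z$, and no loss or predictor has to be selected as a function of $z$.
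- **No uniqueness or convexity.** Separation only requires two sets of optimal predictions to be disjoint. Atoms, ties and non-convex label sets therefore need no special treatment.

In case (a), our argument reduces to the usual one for strictly proper losses. In case (b) with a convex label set, the folklore argument by Pythagoras is about as short. The saving concerns the theorem as a whole, and especially its closing clause, for which we know of no earlier complete proof.

That clause cannot be proved for all faithful sets, by Proposition 3.8. We have not settled whether it holds for every faithful set of continuous losses on a non-compact label set.

## Appendix A. Soundness without best predictors

This appendix shows that (iv) implies (i) for every loss. In case (b), statement (iv) may therefore range over all convex losses, admissible or not. The derandomization argument is known; see [6, 18].

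**Proposition A.1.** *Let $X$ and $Y$ be conditionally independent given $Z$. For every loss $L$ and every functional $f$, some conditionally uninformed $g$ satisfies $\varepsilon_L(g)\le\varepsilon_L(f)$.*

*Proof.* Every probability kernel from $\mathcal Z$ to a Borel space has the form $z\mapsto\operatorname{law}h(z,U)$, with $h$ measurable and $U$ uniform on $[0,1]$ [11, Lemma 3.22]. Apply this to the conditional law of $f(X,Z)$ given $Z$. Since $P=Q$ is a function of $Z$, (1) and Tonelli's theorem give

$$\varepsilon_L(f)=\mathbb E\,L(f(X,Z),Q)=\int_0^1\mathbb E\,L(h(Z,s),Q)\,ds=\int_0^1\varepsilon_L(h(\cdot,s))\,ds.$$

For some $s$, the integrand is at most the integral. Take $g=h(\cdot,s)$. ∎

## Appendix B. When every faithful set suffices

**Proposition B.1.** *The equivalences of Theorem 1 hold for every faithful set $\mathcal L$ of admissible losses in each of the following situations:*

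- (a) *the task is classification;*
- (b) *$\mathcal Y\subseteq\mathbb R^q$ is compact, and all losses in $\mathcal L$ are finite and continuous;*
- (c) *$Z$ is discrete.*

*Proof.* Only (i) ⇒ (ii) needs an argument. For (a) and (b), the proof of Theorem 1 shows that a countable separating subset suffices.

Put $H_L(R):=\inf_aL(a,R)$, and let $U_L$ be the set of pairs $(R,S)$ with

$$\tfrac12H_L(R)+\tfrac12H_L(S)<H_L\big(\tfrac12R+\tfrac12S\big).$$

By (2), the sets $U_L$ cover all pairs of distinct laws. As in Lemma 3.5, $L$ separates every pair in $U_L$. We extract a countable subcover using Lindelöf's theorem: every open cover of a separable metric space has a countable subcover.

(a) Split the simplex by support into finitely many relatively open faces. On each face, $H_L$ is either identically infinite, or finite and concave and hence continuous. The supports of $R$ and $S$ determine that of their midpoint. So $U_L$ is relatively open in each product of two faces, and Lindelöf's theorem applies to the pairs of distinct laws in each product.

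(b) The laws on $\mathcal Y$ form a compact metrizable space under weak convergence. Since $L$ is uniformly continuous, $R_n\to R$ implies $L(a,R_n)\to L(a,R)$ uniformly in $a$. So $H_L$ is continuous, $U_L$ is open, and Lindelöf's theorem applies.

(c) Here the argument of [3] works directly. If (i) holds, then $X$ and $Y$ are dependent given $Z=z$ for some $z$ of positive probability. Faithfulness supplies a loss and a predictor that beats every constant on that event. Using this predictor on $\{Z=z\}$ and $\varpi_{Y|Z}$ elsewhere gives (iii), and hence (ii). ∎
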